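# Monotone Factors for Tri-Plane Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored feature volumes are believed to pay heavily for scenes that are not aligned with their axes, but the theory behind this belief is two-dimensional. We show that in three dimensions the price depends sharply on the factorization. At resolution $n$, we prove that (1) vector-matrix volumes need order $n$ channels for one tilted wall, and have squared error of order $1/F$ on a tilted solid when given $F$ channels, whereas (2) multiplicative tri-planes reproduce every piecewise algebraic surface, *with any texture and in any orientation*, to arbitrary accuracy with a number of channels independent of $n$. On solids, their error decays exponentially in $F$. We also prove that (3) when features are confined to $[0,1]$, $\exp(O(\sqrt{\log n}))$ tri-plane channels give exact reconstruction, and $\exp((\log n)^{\Omega(1)})$ are necessary. This upper bound extends Behrend's construction from planes to all semialgebraic sets. Orientation remains polynomially expensive for rough terrain, where the aligned pose is the costly one, and for solid textures, where a small MLP decoder cannot compensate.

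## 1. Introduction

Most of a scene is empty air or the hidden interior of objects. What a camera records lies on surfaces. On a grid of side $n$, a surface occupies about $n^2$ of the $n^3$ voxels, which is also the size of a feature plane. A handful of planes therefore has enough room to store a textured surface. The question is whether they can use that room when the surface is curved or tilted.

Yi, Zeng, Buchanan and Ma [1] gave reason for doubt. They measured a loss of quality when scenes are rotated, and proved that every rank-$F$ approximation of a square turned by $\pi/4$ has squared error $\Omega(1/F)$, for $F\lesssim n^{2/19}$. Their remedy, TILTED, learns rotations together with the factors. Their theory concerns matrices, and they name scaling laws, clutter and MLP decoders as directions for future work.

The two 3D architectures in their main experiments are vector-matrix (VM) volumes [2] and multiplicative tri-planes [4]. We find that only the first inherits the matrix obstruction. We make three contributions:

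**(1)** We separate the two architectures (Section 3). The $1/F$ law holds for VM volumes throughout the range $F\lesssim n$. In contrast, one tri-plane channel stores any textured surface with monotone cross-sections. This gives bounds for curved, multi-object scenes that are uniform over all poses.

**(2)** We show that a separation survives when features are bounded (Section 3). The tri-plane channel count is then $n^{o(1)}$, yet larger than every power of $\log n$.

**(3)** We identify scenes on which a rotation does save polynomially many tri-plane channels (Section 4). One of these bounds allows a deep ReLU decoder.

## 2. Related Work

### 2.1 Factored Feature Volumes

TensoRF [2] uses CP and VM decompositions. EG3D [3] adds the features of three planes, and K-Planes [4] multiplies them. The expressivity analyses closest to ours work with two-dimensional versions of such models, where matrix approximation applies [1, 5, 6]. The mechanism we study has no counterpart in matrix factorization, because it requires three factors that overlap in pairs.

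### 2.2 Products of Pairwise Factors

The least number of tri-plane channels that represent a tensor exactly is its Bhattacharya–Mesner rank. It is bounded by the slice rank [7] and by the largest matrix rank in a family of parallel slices [8]. Both bounds are of order $n$ for a tilted wall.

Strassen [9] degenerated the matrix multiplication tensor using the fact that $(x+y+z)^2$ is a sum of functions of two variables. In our language, he showed that one flat diagonal wall is a limit of single channels. We replace the square by the gap in the Fenchel–Young inequality [10], which removes the need for flatness. Sums of pairwise potentials also appear as dual variables in multistochastic optimal transport [11].

### 2.3 Corners and Communication

A channel with binary features is a *cylinder intersection*, the basic object of number-on-forehead communication. Chandra, Furst and Lipton [12] used Behrend's progression-free sets [13] to cover the plane $x+y+z=n$ by $\exp(O(\sqrt{\log n}))$ of them. The constant has since been improved (see [14]), and Jaber, Liu, Lovett, Ostuni and Sawhney [15] proved a lower bound of the same shape, which we use. General sets with one voxel per column can require $n^{\Omega(1)}$ cylinder intersections [16].

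We show that the Behrend bound holds for every semialgebraic set of bounded complexity. We know of no earlier bound of this form for general curved surfaces. Our decoder bound combines a restriction argument in the style of [17] with standard sign-pattern counting [18, 19].

## 3. Tri-Planes Are Sturdy Creatures

As in [1], we first study the feature grid with a linear readout. A tri-plane with $F$ channels computes

$$Y(x,y,z)=\sum_{\nu=1}^F f_\nu(x,y)\,g_\nu(y,z)\,h_\nu(x,z).\tag{3.1}$$

A VM channel is a function of one coordinate times a function of the other two. CP channels are a special case. Both VM and tri-plane models have $\Theta(Fn^2)$ parameters.

Our scenes are built from $s$ algebraic surfaces of degree at most $d$, which cut space into regions. The voxels adjacent to a surface form the *skin*. An *$(s,d)$-scene* takes arbitrary values in $[0,1]$ on the skin, and elsewhere depends only on the signs of the defining polynomials. It is *hollow* if it vanishes off the skin. The class includes textured polyhedra, spheres, tori and their Boolean combinations, in every pose. The informal statements below treat $s$ and $d$ as constants.

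**Theorem 1** (informal version of Theorem A.1). *A VM volume needs $\Omega(n)$ channels for a tilted wall. On a ball or a generically rotated cube, its best mean squared error is $\Theta(1/F)$ for all $F\lesssim n$. Even with a separate learned rotation for each channel, a nonnegative VM volume needs $\Omega(\sqrt n)$ channels for a sphere.*

Every axis-aligned slice through the middle of a tilted wall has rank of order $n$, so one might expect tri-planes to fail as well. They do not.

**Theorem 2** (informal version of Theorem A.2). *Every hollow $(s,d)$-scene is reproduced to arbitrary accuracy by $O(1)$ tri-plane channels. For the textured surface of any convex body, $24$ channels suffice. Every $(s,d)$-scene has mean squared error $O(e^{-cF})$ with $F$ channels, and $O(\log n)$ channels give arbitrary accuracy.*

The construction comes from convex duality. Suppose each slice $y=\text{const}$ of a surface is an increasing curve in the $(x,z)$-plane. That curve is the graph of the derivative of a convex function $\Psi_y$. The Fenchel–Young gap

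$$Q(x,y,z)=\Psi_y^*(x)+\Psi_y(z)-xz\tag{3.2}$$

is nonnegative and vanishes exactly on the surface. Each of its terms involves only two coordinates. Hence $w(x,y)e^{-\lambda Q}$ is a *single channel*, and it converges to the surface painted with texture $w$ as $\lambda\to\infty$.

This uses features with an enormous dynamic range. The next result shows that a growing range is necessary for a constant channel count, but that most of the advantage does not depend on it.

**Theorem 3** (informal version of Theorem A.3). *Every $(s,d)$-scene is represented exactly by $\exp(O(\sqrt{\log n}))$ tri-plane channels with features in $[0,1]$. With such features, a tilted wall needs $\exp(\Omega((\log n)^{1/600}))$ channels, even for relative error $1/10$.*

The upper bound runs Newton's method inside the factorization. Behrend's construction tests whether a voxel is near a tangent plane. If it is, then any two of its coordinates locate the third more precisely. All three feature planes can then agree on a better tangent plane at only a constant-factor cost. The number of correct digits doubles at each step, so the logarithms of the costs form a geometric series.

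The worst-case channel counts for arbitrarily accurate reconstruction are:

| Scene | VM | Tri-plane | Tri-plane, features in $[0,1]$ |
|---|---|---|---|
| Hollow | $\Theta(n)$ | $O(1)$ | $e^{\Omega((\log n)^{1/600})}$ to $e^{O(\sqrt{\log n})}$ |
| General | $\Theta(n)$ | $O(\log n)$ | $e^{\Omega((\log n)^{1/600})}$ to $e^{O(\sqrt{\log n})}$ |

## 4. Where Orientation Still Matters

Theorem 2 assumes that surfaces are regular and that texture is confined to them. If either assumption is dropped, a rotation can change the channel count polynomially.

**Theorem 4** (informal version of Theorem A.4). *(a) Some terrain of slope at most $1/2$ needs $\Omega((n/\log n)^{1/3})$ tri-plane channels when it lies level. After one fixed rotation, every such terrain needs at most $6$. (b) Some solid texture needs one channel in its own frame and $\Omega(n^{2/3}/\log n)$ after a rotation, even with a bounded-depth ReLU decoder having $n^{4/3}$ weights.*

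Part (b) supports learning rotations even when a decoder is present. Part (a) shows that the best frame for a tri-plane can be a tilted one, since tilting makes a bumpy surface monotone.

## 5. Conclusion

The fragility of low-rank matrices carries over to vector-matrix volumes. For regular surfaces it does not carry over to multiplicative tri-planes, which store a textured surface in any pose with $O(n^2)$ real parameters, or with $n^{2+o(1)}$ parameters in $[0,1]$.

These are results about representation. We do not show that gradient descent finds these factors, nor do we explain the tri-plane losses measured in [1]. The constants in Theorem 3 are far too large for practical resolutions. Only Theorem 4(b) covers nonlinear decoders, and such decoders can evade surface lower bounds by thresholding a height feature. It remains open whether solids need $\log n$ channels, which exponent is correct in Theorem 3, and whether the sphere bound in Theorem 1 survives unlimited cancellation between channels.

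## Appendix A. Proofs for Sections 3 and 4

**Notation.** Let $n\ge2$, $[n]=\{0,\dots,n-1\}$ and $G=[n]^3$. Points are written $p=(p_1,p_2,p_3)=(x,y,z)$. An *$i$-line* is a line parallel to $e_i$. Norms are Euclidean, and $\operatorname{mse}(X,Y)=n^{-3}\|X-Y\|^2$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Let $\mathcal V_F$ and $\mathcal T_F$ be the sets of sums of $F$ VM channels and $F$ tri-plane channels on $G$. Membership in the closure $\overline{\mathcal T}_F$ means that $F$ channels achieve arbitrary accuracy. Note that $\overline{\mathcal T}_F+\overline{\mathcal T}_{F'}\subseteq\overline{\mathcal T}_{F+F'}$.

**Problem setup.** Given a labeling $\sigma$ of $\mathbb Z^3$, put

$$\Sigma_i=\{p\in G:\sigma(p+e_i)\ne\sigma(p)\text{ or }\sigma(p-e_i)\ne\sigma(p)\}.$$

The *skin* is $\Sigma=\Sigma_1\cup\Sigma_2\cup\Sigma_3$. A *scene* is a map $X:G\to[0,1]$ that agrees off $\Sigma$ with $X^\circ=\xi\circ\sigma$, for some $[0,1]$-valued $\xi$. It is *hollow* if $\xi=0$.

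In an *$(s,d)$-scene*, with $s,d\ge1$, the label is $(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_s)$ for arbitrary real polynomials of degree at most $d$. In a *scene for a set $\Omega\subseteq\mathbb R^3$*, the label is membership in $\Omega$.

The *tilted wall* is $W=\{p\in G:x+y+z=n-1\}$. Its indicator is a hollow $(1,1)$-scene, and $|W|\ge n^2/2$.

### A.1 Proofs for Theorem 1

**Theorem A.1.**

*(a) Every $Y\in\mathcal V_F$ satisfies $\|1_W-Y\|^2\ge(1-2F/n)|W|$.*

*(b) For every $(s,d)$-scene $X$, some $Y\in\mathcal V_F$ has $\operatorname{mse}(X,Y)\le16sd/F$.*

*(c) Let $0<\kappa\le1$. Suppose $X=1\{z\le\phi(x,y)\}$ on a box $I_1\times I_2\times I_3\subseteq G$ with $|I_1|,|I_2|\ge\kappa n$. Suppose that $I_3$ contains every integer within $\kappa n$ of a value of $\phi$, and that*

$$|\phi(x,y)-\phi(x',y)|\ge\kappa|x-x'|,\qquad|\phi(x,y)-\phi(x,y')|\ge\kappa|y-y'|.$$

*If $1\le F\le\kappa^4n/16$, then every $Y\in\mathcal V_F$ has $\operatorname{mse}(X,Y)\ge\kappa^6/(256F)$.*

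*(d) Let $X\in L^2(\mathbb R^3)$ be the indicator of the unit cubes centered on the skin of a ball of radius $r=n/3\ge3$, centered in the grid. Let $Y=\sum_{\nu\le F}Y_\nu$, where each $Y_\nu\in L^2(\mathbb R^3)$ is a VM channel in its own orthonormal frame. If $\|X-Y\|\le\|X\|/2$ and $\sum_\nu\|Y_\nu\|^2\le B\|X\|^2$, then $F\ge c\sqrt n/B$. For nonnegative channels, the first hypothesis implies the second with $B=9/4$.*

*Proof.* (a) Apply Lemma A.1 below with $m=1$.

(b) Since $\mathcal V_n$ contains every tensor, assume $F\le n$. The label changes at most $2sd$ times along an axis line, so $|\Sigma|\le12sdn^2$. Cut the $z$-range into $F$ intervals of length at most $2n/F$. On each, replace $X^\circ$ by its lowest slice. This changes at most $4sdn^3/F$ voxels of $X^\circ$, and the claim follows.

(c) Put $t=\lfloor\kappa^4n/(16F)\rfloor\ge\kappa^4n/(32F)$. Let $\Delta U(p)=U(p)-U(p+te_3)$, defined where both points lie in the box. Then $\Delta X=1\{\phi-t<z\le\phi\}$. It has exactly $t$ ones on each vertical line of the box, and at most $2t/\kappa$ on any axis line. Also $\Delta Y$ is a sum of $2F$ VM channels. Lemma A.1 gives

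$$4\|X-Y\|^2\ge\|\Delta X-\Delta Y\|^2\ge t\kappa^2n^2-8Ft^2n/\kappa^2\ge t\kappa^2n^2/2.$$

Now substitute the lower bound on $t$.

(d) The support of $X$ lies between the spheres of radii $r\pm2$, and $\|X\|^2\ge cr^2$. This shell meets each plane in area at most $8\pi r$, and each line in length at most $2\sqrt{8r}$. In the frame of $Y_\nu$, Schur's test gives $|\langle X,Y_\nu\rangle|\le Cr^{3/4}\|Y_\nu\|$. Therefore

$$\|X\|^2/2\le\langle X,Y\rangle\le Cr^{3/4}\sqrt{FB}\,\|X\|,$$

which proves the bound. For nonnegative channels, $\sum_\nu\|Y_\nu\|^2\le\|Y\|^2\le\frac94\|X\|^2$. ∎

**Remark A.1.** For large $n$, part (c) applies to any fixed solid, scaled to the grid, that has a $C^1$ boundary patch whose normal has no zero coordinate. Deleting the variable $y$ from the proof gives the $\Omega(1/F)$ bound for the rotated square for all $F\le cn$. Yi et al. [1] conjectured this range up to logarithmic factors.

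#### A.1.1 Supporting Results

**Lemma A.1.** *Let $Z$ be a tensor on a box with sides at most $n$. Suppose $|Z|\le1$, with at most $m$ nonzero entries on each axis line. Every sum $Y$ of $F$ VM channels satisfies $\|Z-Y\|^2\ge\|Z\|^2-Fm^2n$.*

*Proof.* Let $\Pi_i$ act on coordinate $i$ as the orthogonal projection onto the span of the vector factors of $Y$ in that coordinate. These spans have total dimension at most $F$. The $\Pi_i$ commute, so $\Pi=\prod_i(I-\Pi_i)$ is an orthogonal projection with $\Pi Y=0$ and $I-\Pi\preceq\sum_i\Pi_i$. Thus

$$\|Z-Y\|^2\ge\|\Pi Z\|^2\ge\|Z\|^2-\sum_i\|\Pi_iZ\|^2.$$

Each unfolding of $Z$ has absolute column sums at most $m$ and absolute row sums at most $mn$. Its squared operator norm is therefore at most $m^2n$, and the last sum is at most $Fm^2n$. ∎

### A.2 Proofs for Theorem 2

**Problem setting.** A *sheet in direction $3$* is a graph $\{z=\phi(x,y)\}$, where $\phi:[n]^2\to[n]$ is nondecreasing in $x$ for every $y$, or nonincreasing in $x$ for every $y$. Permuting coordinates gives sheets in the other directions. A monotone function defined for only some $x$ can be clipped to $[n]$ and extended monotonically, so partial graphs are contained in sheets.

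**Theorem A.2.** *Let $X$ be an $(s,d)$-scene and $m=126sd^3$, or let $X$ be a scene for a compact convex set and $m=24$.*

*(a) If $X$ is hollow, then $X\in\overline{\mathcal T}_m$.*

*(b) Let $K=\lceil\log_2n\rceil$. For $0\le k\le K$, some $Y\in\overline{\mathcal T}_{1+m(k+1)}$ has $\operatorname{mse}(X,Y)\le2m2^{-k}$. For $k=K$ one can take $Y=X$.*

*Proof.* By Lemma A.3, the skin is covered by $m$ sheets. Assign each skin voxel to one of them and apply Lemma A.2. This shows that $X-X^\circ\in\overline{\mathcal T}_m$, which proves (a).

For (b), let $X_j(x,y,z)=X^\circ(x,y,2^j\lfloor z/2^j\rfloor)$. Then $X_0=X^\circ$, and $X_K$ is one channel because it does not depend on $z$. If $\beta_j(z)$ is the binary digit of $z$ with weight $2^j$, then

$$(X_j-X_{j+1})(x,y,z)=\beta_j(z)\,U_j(x,y,\lfloor z/2^{j+1}\rfloor),$$

where

$$U_j(x,y,t)=X^\circ(x,y,2^{j+1}t+2^j)-X^\circ(x,y,2^{j+1}t).$$

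We set $U_j=0$ when an argument leaves the grid.

If $U_j(x,y,t)\ne0$, then $\Sigma_3$ contains a voxel $(x,y,z')$ with $\lfloor z'/2^{j+1}\rfloor=t$. The set $\Sigma_3$ is covered by at most $m$ sheets $z=\phi(x,y)$. Hence $U_j$ is supported on the corresponding sheets $t=\lfloor\phi/2^{j+1}\rfloor$, and $U_j\in\overline{\mathcal T}_m$.

Substituting a function of $z$ for $t$ and multiplying by $\beta_j(z)$ both preserve the form of a channel. So $X_j-X_{j+1}\in\overline{\mathcal T}_m$, and $X_{K-k}\in\overline{\mathcal T}_{1+mk}$.

Take $Y=(X-X^\circ)+X_{K-k}$. In each column, $X_{K-k}$ differs from $X^\circ$ on at most $m2^{K-k}\le2mn2^{-k}$ voxels, each time by at most $1$. ∎

**Remark A.2 (clutter).** Any tensor with at most $N$ nonzero entries in each slice $y=\text{const}$ needs at most $8\sqrt N$ channels in the limit. Indeed, repeatedly removing an Erdős–Szekeres subsequence divides a slice into at most $2\sqrt N$ monotone chains. Each chain is the union of a graph over $x$ (its top point in each column) and a graph over $z$. Separating increasing from decreasing chains gives the count. The order is optimal: a generic block of side $b$ has $N=b^2$ and needs $3Fb^2\ge b^3$ by a dimension count.

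**Remark A.3 (fitting one sheet).** Let $X\ge0$ be nonzero and supported on a sheet. Any $X'\ge0$ with the same three pairwise marginals has $\langle X',Q\rangle=\langle X,Q\rangle=0$, with $Q$ as in Lemma A.2. So $X'$ lives on the sheet and equals $X$. Iterative proportional fitting from a positive tensor converges to a nonnegative tensor with the prescribed marginals whenever one exists [20]. Hence cyclic minimization of the Kullback–Leibler loss over the three planes of one channel, started from all ones, converges to $X$.

**Remark A.4 (interpolation).** Large features need not cause large values between grid points. Split each channel into eight by the parities of $x,y,z$, setting its planes to zero off the chosen parities. With bilinear interpolation and hat function $\eta$, the field at $q\in\mathbb R^3$ is then $\sum_{p\in G}Y(p)\prod_i\eta(q_i-p_i)^2$.

#### A.2.1 Supporting Results

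**Lemma A.2.** *Every real tensor $X$ supported on a sheet belongs to $\overline{\mathcal T}_1$.*

*Proof.* By symmetry, let the sheet be $z=\phi(x,y)$ with $\phi$ nondecreasing in $x$. Let $\psi(y,t)$ be the least $x$ with $\phi(x,y)\ge t$, or $n$ if there is none. Define

$$\Psi(y,z)=\sum_{t=1}^z\bigl(\psi(y,t)-\tfrac12\bigr),\qquad H(x,y,z)=\Psi(y,z)-xz.$$

The increment $H(x,y,z)-H(x,y,z-1)$ equals $\psi(y,z)-x-\frac12$. By monotonicity, it is at most $-\frac12$ when $z\le\phi(x,y)$, and at least $\frac12$ otherwise. So

$$Q(x,y,z):=H(x,y,z)-H(x,y,\phi(x,y))\ge\tfrac12|z-\phi(x,y)|,$$

and $Q=0$ on the sheet. With $w(x,y)=X(x,y,\phi(x,y))$, we have

$$we^{-\lambda Q}=\bigl[w(x,y)e^{\lambda H(x,y,\phi(x,y))}\bigr]\,\bigl[e^{-\lambda\Psi(y,z)}\bigr]\,\bigl[e^{\lambda xz}\bigr].$$

This is one channel. It equals $X$ on the sheet and has magnitude at most $|w|e^{-\lambda/2}$ elsewhere. Let $\lambda\to\infty$. ∎

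**Lemma A.3.** *In both cases of Theorem A.2, each $\Sigma_i$ is covered by $m/3$ sheets in direction $i$.*

*Proof.* Take $i=3$ and fix $y$.

For a convex set, let $[\rho_-(x),\rho_+(x)]$ be its vertical chord. A voxel of $\Sigma_3$ has height $\lfloor\rho_+\rfloor$, $\lfloor\rho_+\rfloor+1$, $\lceil\rho_-\rceil$ or $\lceil\rho_-\rceil-1$. Since $\rho_+$ is concave and $\rho_-$ is convex, each of these four functions has one nondecreasing and one nonincreasing piece. This gives eight sheets.

Now consider one polynomial $P$ of degree at most $d$, whose sign differs at $(x,y,z)$ and a vertical neighbor. Then $P(x,y,\cdot)$ is a nonzero polynomial with a root $\rho$ such that $z\in\lfloor\rho\rfloor+\{-1,0,1\}$. So $(x,\rho)$ is a zero of an irreducible factor $q(x,z)$ of $P(\cdot,y,\cdot)$ that involves $z$.

If $q$ does not involve $x$, its zeros form at most one horizontal line. Otherwise $q$ is coprime to both $q_x$ and $q_z$. By Bézout's theorem, there are at most $3d^2$ values of $x$ at which $q$ shares a zero with $q_x$ or $q_z$, or at which its leading coefficient in $z$ vanishes. Over each such value there are at most $\deg q$ zeros. Over each complementary interval, the zeros form at most $\deg q$ smooth graphs with nonvanishing derivative.

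Summing over factors, $7d^3$ monotone graphs contain all the points $(x,\rho)$. Rounding gives $21d^3$ integer graphs per slice. Grouping the nondecreasing graphs across slices, and likewise the nonincreasing ones, gives $42d^3$ sheets for each of the $s$ polynomials. ∎

### A.3 Proofs for Theorem 3

**Problem setting.** A *cylinder intersection* is a set whose indicator is one channel with features in $\{0,1\}$. Such sets are closed under intersection. A *$k$-split* of $S\subseteq G$ is a partition of $S$ into at most $k$ parts, each the intersection of $S$ with a cylinder intersection. Splits can be composed, and their sizes multiply.

A function is *$i$-blind on $S$* if it is constant on the intersection of $S$ with each $i$-line. It then agrees on $S$ with a function of the other two coordinates. If it takes $k$ values, its level sets form a $k$-split.

A *corner* is a triple $(x,y),(x+t,y),(x,y+t)$ with $t\ne0$. By [15, Theorem 1.1], applied in $\mathbb Z/4n\mathbb Z$, every corner-free $A\subseteq[n]^2$ satisfies

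$$|A|\le16n^2\exp\bigl(-c(\log n)^{1/600}\bigr).\tag{A.1}$$

**Theorem A.3.**

*(a) Every $(s,d)$-scene is exactly a sum of at most $\exp(C_d\,s\sqrt{\log n})$ tri-plane channels with disjoint supports and features in $[0,1]$. Here $C_d$ depends only on $d$.*

*(b) Suppose $Y\in\mathcal T_F$ has features in $[-\Lambda,\Lambda]$, where $\Lambda\ge1$, and $\|Y-1_W\|^2\le|W|/100$. Then*

$$F\log(2F\Lambda)\ge c(\log n)^{1/600}.$$

*If the features are nonnegative, then*

$$F\log(2F\Lambda)\ge c\exp\bigl(c(\log n)^{1/600}\bigr).$$

*Proof.* (a) Apply Proposition A.1 below to the polynomials $P_j(p\pm e_i)$ and $\partial_i^kP_j(p)$, for all $i,j$ and $0\le k\le d$. The common refinement partitions $G$ into $\exp(C_ds\sqrt{\log n})$ cylinder intersections, on each of which all these signs are constant.

Let $S$ be a part. If $S$ misses the skin, then $X$ is constant on it. Otherwise there are $j$ and $e=\pm e_i$ with $\operatorname{sgn}P_j(p+e)\ne\operatorname{sgn}P_j(p)$ for every $p\in S$. If $S$ contained both $p$ and $p+te$ with $t\ge1$, Lemma A.5 would make $\operatorname{sgn}P_j$ constant on the segment between them. That segment contains $p+e$, a contradiction. So $S$ has at most one point on each $i$-line.

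In both cases $X$ is $i$-blind on $S$ for some $i$. Thus $X1_S$ is one channel with features in $[0,1]$.

(b) Let $W_0=\{p\in W:Y(p)\ge\frac12\}$, so that $|W_0|\ge0.96|W|$. Identify $W$ with its projection to the $(x,y)$-plane. A corner in $W$ consists of three points $q^{(i)}=q+te_i$, with $q\in G\setminus W$, and $q$ determines the corner. At $q$, the features $f_\nu,g_\nu,h_\nu$ take the same values as at $q^{(3)},q^{(1)},q^{(2)}$, respectively.

*Signed features.* Put $\gamma=1/(8F\Lambda^2)$. Color $p\in W_0$ by all the numbers $\lfloor f_\nu(p)/\gamma\rfloor$ and $\lfloor g_\nu(p)/\gamma\rfloor$. This uses $\chi\le(18F\Lambda^3)^{2F}$ colors. For a monochromatic corner,

$$|Y(q)-Y(q^{(2)})|\le2F\gamma\Lambda^2=\tfrac14,$$

so $Y(q)\ge\frac14$. The error bound allows at most $0.16|W|$ such corners. Delete one point from each. Some remaining color class is corner-free and has at least $0.8|W|/\chi$ points. Now (A.1) gives the first inequality.

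*Nonnegative features.* For $p\in W_0$, choose a channel $\nu$ with $f_\nu g_\nu h_\nu(p)\ge1/(2F)$. Its three features at $p$ lie in $[1/(2F\Lambda^2),\Lambda]$. Color $p$ by

$$\bigl(\nu,\ \lfloor\log_2f_\nu(p)\rfloor,\ \lfloor\log_2g_\nu(p)\rfloor\bigr).$$

This uses $\chi\le CF\log^2(2F\Lambda)$ colors. For a monochromatic corner,

$$Y(q)\ge f_\nu g_\nu h_\nu(q)\ge\tfrac14f_\nu g_\nu h_\nu(q^{(2)})\ge\frac1{8F}.$$

So there are at most $F^2|W|$ such corners.

Keep each point of $W_0$ independently with probability $1/(2F)$, and delete one point from each surviving monochromatic corner. In expectation, at least $(0.96-0.25)|W|/(2F)\ge|W|/(4F)$ points remain. Hence some corner-free set has at least $n^2/(8F\chi)$ points, and (A.1) gives the second inequality. ∎

The main ingredient in part (a) is the following extension of Behrend's bound.

**Proposition A.1.** *For every real polynomial $P$ of degree at most $d$, there is an $\exp(C_d\sqrt{\log n})$-split of $G$ on whose parts $\operatorname{sgn}P$ is constant.*

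*Proof.* We use induction on $d$. The case $d=0$ is trivial. In this proof, $C$ may depend on $d$.

**Stage one: integer coefficients.** After scaling, the coefficient vector of $P$ solves a linear system with one constraint for each $p\in G$, of the form $P(p)\ge1$, $P(p)=0$ or $P(p)\le-1$. The system has $\binom{d+3}{3}$ unknowns and integer entries bounded by $n^d$.

A minimal face of this nonempty polyhedron is the solution set of a subsystem of equalities. Solve that subsystem by Cramer's rule, setting free variables to zero, and clear the positive denominator. This gives a polynomial with the same signs on $G$ and integer coefficients bounded by $n^C$. Replace $P$ by it. All derivatives $\partial^\alpha P$ now take integer values bounded by $n^C$ on $G$.

If $\deg P\le1$, Lemma A.4 applied to $P$ and $-P$ finishes the proof. Assume $\deg P\ge2$.

**Stage two: freezing the derivatives.** Put $A=7500$ and $\delta=1/(4A)$. Partition $\mathbb R$ into $\{0\}$ and the intervals $\pm((1-\delta)D,D]$, with $D\in(1-\delta)^{\mathbb Z}$. The *type* of a point is the list of cells $J_\alpha$ containing $\partial^\alpha P$ there, for $1\le|\alpha|\le d$.

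At most $(C\log n)^C$ types occur on $G$. Having a given type is decided by the signs of at most $C$ polynomials of degree at most $d-1$. By induction, the points of each type form a disjoint union of $\exp(C\sqrt{\log n})$ cylinder intersections. It therefore suffices to split a nonempty set $S\subseteq G$ whose points all have one type.

Let $\Omega\subseteq\mathbb R^3$ be the set of real points of that type. By Lemma A.5, $\Omega$ contains every axis-parallel segment whose endpoints it contains.

Put $D_\alpha=\sup|J_\alpha|$ and $D_i=D_{e_i}$. Each $D_\alpha$ is zero or lies in $[1,n^C]$. If some $D_i=0$, then $P$ is $i$-blind on $S$, and a $3$-split suffices. Otherwise define

$$R=\min_{|\alpha|\ge2,\ D_\alpha>0}\left(\frac{D_1^{\alpha_1}D_2^{\alpha_2}D_3^{\alpha_3}}{D_\alpha}\right)^{1/(|\alpha|-1)}\le n^C.$$

The minimum is over a nonempty set because $\deg P\ge2$. Let $\alpha^*$ attain it.

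Rescale by $u_i=D_ip_i/R$ and $\tilde P(u)=P(p)/R$. By the choice of $R$, the following hold on $\Omega$:

- (i) For every $|\alpha|\ge1$, $|\partial^\alpha\tilde P|\le1$, and $\partial^\alpha\tilde P$ varies by at most $\delta$.
- (ii) For $\alpha\in\{e_1,e_2,e_3,\alpha^*\}$, $|\partial^\alpha\tilde P|\ge\frac12$.

**Stage three: a starting estimate.** Choose $i$ with $\alpha^*_i\ge1$. Let $u,u'$ be points of $S$ on one $i$-line. The mean value theorem for $\partial^{\alpha^*-e_i}\tilde P$, with (i) and (ii), gives $|u_i-u_i'|\le2\delta$. Then (i) gives $|\tilde P(u)-\tilde P(u')|\le2\delta$.

Classify the $i$-lines according to whether $P$ is positive at all their points in $S$, negative at all of them, or neither. This is a $3$-split. The sign is constant on the first two parts, and $|\tilde P|\le2\delta$ on the third.

**Stage four: Newton steps.** We claim the following. Suppose $S'\subseteq S$ and $|\tilde P|\le\varepsilon\le\frac14$ on $S'$. Then $S'$ has an $\exp(C\sqrt{\log(1/\varepsilon)})$-split such that, on each part, either the sign of $P$ is constant or $|\tilde P|\le A\varepsilon^2$.

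Put $r=4\varepsilon$ and $k_i=\lfloor u_i/r\rfloor$. Split $S'$ by the parities of $k_1,k_2,k_3$, and let $S''$ be one of the eight parts. By (ii), two points of $S''$ on an $i$-line have $|u_i-u_i'|\le r$. Their values of $k_i$ differ by at most one and have equal parity, so they coincide. Therefore the point

$$b(u)=r\,(k_1,k_2,k_3)$$

is $i$-blind on $S''$ *for all three $i$*. In other words, each feature plane determines it.

We linearize at $b=b(u)$. By (i) and the finite Taylor expansion at $u$, all derivatives of $\tilde P$ of positive order are bounded by $\sum_\beta1/\beta!=e^3$ on the unit $\ell^\infty$-ball about $u$. This ball contains $b$. Set

$$t_i=\tfrac13\tilde P(b)+\partial_i\tilde P(b)(u_i-b_i),\qquad\eta=1500\varepsilon^2,\qquad a_i=\lfloor t_i/\eta\rfloor.$$

Taylor's theorem gives

$$|\tilde P(u)-t_1-t_2-t_3|\le\tfrac92e^3r^2\le\eta.$$

Also $|\tilde P(b)|\le\varepsilon+3e^3r$, so $|t_i|\le170\varepsilon$ and $|a_i|\le1/\varepsilon$. With $a=a_1+a_2+a_3$, we obtain

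$$\eta(a-1)\le\tilde P(u)\le\eta(a+4).$$

Each $a_i$ depends only on $b$ and $u_i$, so it is $j$-blind on $S''$ for both $j\ne i$. Two applications of Lemma A.4 separate the cases $a\ge2$, $a\le-5$ and $-4\le a\le1$. In these cases, respectively, $P>0$, $P<0$, and $|\tilde P|\le5\eta=A\varepsilon^2$. This proves the claim.

**Concluding the result.** Apply the claim repeatedly to the undecided parts, with $\varepsilon_j=2^{-2^j}/A$. Indeed $\varepsilon_0=2\delta$ and $\varepsilon_{j+1}=A\varepsilon_j^2$. Stop at the first $J$ with $\varepsilon_JR<1$, so that $2^J\le C\log n$. On any part still undecided we have $|P|<1$, and hence $P=0$ by integrality. The sizes of these splits multiply to at most

$$\prod_{j<J}\exp(C2^{j/2})\le\exp(C'\sqrt{\log n}).\qquad∎$$

#### A.3.1 Supporting Results

The first lemma is the construction of Behrend and of Chandra, Furst and Lipton [12, 13], stated for an inequality.

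**Lemma A.4.** *Let $M\ge2$, and let $a_1,a_2,a_3:S\to\mathbb Z\cap[-M,M]$. Suppose $a_i$ is $j$-blind on $S$ for each $j\ne i$. Then $S$ has an $\exp(C\sqrt{\log M})$-split on whose parts $1\{a_1+a_2+a_3\ge0\}$ is constant.*

*Proof.* Each pair $(a_i,a_j)$ is blind in the remaining direction. Splits of the cube $(\mathbb Z\cap[-M,M])^3$ therefore pull back to splits of $S$, and we may work in that cube.

*A coloring.* Let $k=\lceil\sqrt{\log_2(6M+1)}\rceil$. Shift the integers of $[-3M,3M]$ by $3M$ and write them with $k$ digits in base $2^k$. Color each by the leading bits of its digits and the sum of the squares of its digits. This uses $2^{O(k)}$ colors.

Suppose $v,v',v''$ have one color and $v+v''=2v'$. Their digits satisfy $|v_j+v_j''-2v_j'|<2^k$, so the equation holds digit by digit. Three digit vectors in arithmetic progression on a sphere coincide. Hence $v=v'=v''$.

*Equalities.* Color the plane $a_1+a_2+a_3=t$ by the color of $a_1+2a_2$. Suppose that all three coordinate-plane projections of a point $a$ lie in the corresponding projections of a color class. With $\tau=t-\sum_ia_i$, the three points $a+\tau e_i$ are in the class. They give a monochromatic progression with difference $\tau$, so $\tau=0$. Thus every color class is a cylinder intersection.

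*The inequality.* Let $K=\lfloor\log_2M\rfloor+1$ and $w_j=\sum_i\lfloor a_i/2^j\rfloor$. Then $-3\le w_K\le0$ and $0\le w_j-2w_{j+1}\le3$. Each of the conditions $w_j\ge0$ and $w_j\le-3$ persists as $j$ decreases. The cube is therefore partitioned by the following $O(K)$ sets:

- $\{w_K=t\}$, for $t\in\{-3,0\}$;
- $\{w_{j+1}=t,\ w_j=t'\}$, for $0\le j<K$, $t\in\{-2,-1\}$ and $t'\in\{-4,-3,0,1\}$;
- $\{w_0=t\}$, for $t\in\{-2,-1\}$.

On each set, the truth of $w_0\ge0$ is fixed. Each is defined by at most two equalities of the kind just treated, after a coordinatewise substitution. So each is a disjoint union of $\exp(C\sqrt{\log M})$ cylinder intersections. ∎

The second lemma is a form of Thom's lemma from real algebraic geometry.

**Lemma A.5.** *Let $\mathcal P$ be a finite family of polynomials such that $\mathcal P\cup\{0\}$ is closed under $\partial_i$. For $Q\in\mathcal P$, let $J_Q$ be an interval contained in $(-\infty,0)$, $\{0\}$ or $(0,\infty)$. If all the conditions $Q\in J_Q$ hold at two points of an $i$-line, then they hold on the segment between them.*

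*Proof.* Use induction on the degree of $Q$ in $p_i$. The derivative $\partial_iQ$ is zero or, by induction, has constant sign on the segment. So $Q$ is monotone there and stays in $J_Q$. ∎

### A.4 Proofs for Theorem 4

**Problem setting.** A *terrain* is a set $\Omega=\{z\le\phi(x,y)\}$, where $\phi:\mathbb R^2\to\mathbb R$ is $\frac12$-Lipschitz.

A *decoded tri-plane* applies a ReLU network to the $3F$ plane features, their $F$ channel products, and any fixed positional encoding of $p$. The network has a fixed architecture with $\ell$ layers and $\omega$ weights, including biases. This also covers decoded VM and CP volumes.

We use the following consequence of Warren's theorem [18]: $M$ real polynomials of degree at most $D\ge1$ in $N$ variables have at most $(8eDM)^N$ sign patterns.

**Theorem A.4.**

*(a) If $\Omega'$ is the image of a terrain under a rigid motion taking the vertical direction to $(1,1,1)/\sqrt3$, then every hollow scene for $\Omega'$ lies in $\overline{\mathcal T}_6$. On the other hand, some hollow scene for an unrotated terrain lies in $\overline{\mathcal T}_F$ only if $F\ge c(n/\log n)^{1/3}$.*

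*(b) Let $n=k^3$ and $X(x,y,z)=\Xi(x-z,y-z)$, where $\Xi$ has independent uniform entries in $\{\pm1\}$. Fix a decoded tri-plane architecture with*

$$\ell\,(Fn^{4/3}+\omega)\log(n\omega)\le cn^2.$$

*With probability at least $1-ne^{-n^2/16}$, every choice of its parameters has mean squared error at least $1/4$.*

The volume in (b) depends only on the projection of $p$ to $(1,1,1)^\perp$. Distinct projected voxels are at least $\sqrt{2/3}$ apart, so one rotated plane of resolution $O(n)$ stores it exactly.

*Proof.* (a) In the original frame of the terrain, a step $-te_i$ with $t>0$ descends by $t/\sqrt3$ and moves horizontally by $t\sqrt{2/3}$. The ground drops by at most $t/\sqrt6$. So $\Omega'$ is closed under decreasing any coordinate. The height $\zeta(x,y)$ of its top lattice point is thus nonincreasing in $x$, and $\Sigma_3$ lies in the two sheets $z=\zeta$ and $z=\zeta+1$. The other axes are symmetric. Lemma A.2 gives six channels.

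For the lower bound, suppose $1\{z=\lfloor\phi\rfloor\}\in\overline{\mathcal T}_F$ for every terrain. These are hollow scenes. We may assume $8F\le n$. Put $m=4F$ and $L=\lfloor n/(2m)\rfloor\ge n/(16F)$.

Consider the columns $(2mi,2mj)$ for $i,j\in[L]$, restricted to heights in $[m]$. Every assignment of heights $\zeta\in[m]^{L\times L}$ is $\frac12$-Lipschitz on these columns, so it extends to a terrain. Choose an $F$-channel approximation whose restricted column $(i,j)$ is at distance less than $\frac12$ from the basis vector $e_{\zeta_{ij}}\in\mathbb R^m$, for all $i,j$.

That column lies in the range of the $m\times F$ matrix

$$A_{ij}=\bigl(g_\nu(2mj,z)\,h_\nu(2mi,z)\bigr)_{z,\nu}.$$

After a small perturbation, every $A_{ij}$ has rank $F$. Let

$$Z_{ij}=\{z\in[m]:\operatorname{dist}(e_z,\operatorname{range}A_{ij})^2<\tfrac12\}.$$

Then $\zeta_{ij}\in Z_{ij}$. The orthogonal projection onto the range has trace $F$, so $|Z_{ij}|\le2F$.

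The condition $z\in Z_{ij}$ is equivalent to

$$2\det\operatorname{Gram}(A_{ij},e_z)<\det\operatorname{Gram}(A_{ij}).$$

These are $L^2m$ polynomial inequalities of degree at most $4F=m$. They involve only the $2LmF$ relevant entries of $g$ and $h$. Counting the families $(Z_{ij})$, and then the assignments within each family, gives

$$m^{L^2}\le(8eL^2m^2)^{2LmF}\,(2F)^{L^2}.$$

Since $m=4F$, this implies $L\le CF^2\log n$. Hence $F^3\ge cn/\log n$.

(b) Write each coordinate with three digits in base $k$. Partition $G$ into $n$ product sets by fixing the first digit of $x$, the last digit of $y$ and the middle digit of $z$. Each set has $k^2$ values per coordinate and $n^2$ points.

Suppose two points of one set differ by $(t,t,t)$. Their $x$-coordinates give $|t|<k^2$, and their $y$-coordinates give $k\mid t$. Their $z$-coordinates then share the last two digits, so $k^2\mid t$ and $t=0$. Thus the $n^2$ values of $X$ on each set are independent.

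On one set, the model depends on at most $N=3Fn^{4/3}+\omega$ parameters. Fix the signs of all preactivations in the earlier layers, at all $n^2$ points. The preactivations of the next layer are then at most $\omega n^2$ polynomials of degree at most $\ell+3$ in the parameters. Counting layer by layer, the output has at most

$$\bigl(8e(\ell+3)\omega n^2\bigr)^{N\ell}\le e^{n^2/16}$$

sign patterns, where we used $\ell\le\omega$ and the hypothesis.

By Hoeffding's inequality, a fixed pattern agrees with $X$ on more than three quarters of the set with probability at most $e^{-n^2/8}$. Take a union bound over the patterns and the $n$ sets. With the stated probability, every parameter choice has the wrong sign on at least a quarter of $G$. Each such voxel contributes squared error at least $1$. ∎
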